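\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\otilde}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Which Matrices Are Perturbed Laplacians?\\ A Robust Beurling--Deny Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
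A linear system can be solved in $\otilde(n^2)$ time if its matrix is spectrally close to some
unknown graph Laplacian. In this paper we characterize the matrices for which such a Laplacian
exists. Let $A$ be positive semidefinite with zero row sums, and let $K$ be the largest factor by
which $x^\top Ax$ can grow when a single $1$-Lipschitz function is applied to all entries of $x$.
No Laplacian approximates $A$ within a factor smaller than $K$. We prove a converse:
\begin{itemize}
\item Some Laplacian approximates $A$ within a factor $O(K^2\log^2 n)$ if $A$ is polynomially
conditioned, and within $O(K^4\log^2 n)$ in general.
\item Among bounds of the form $K^a\log^b n$, neither exponent can be less than $2$. A loss of
$\Omega(\eps\log n)$ occurs even when $K\le 1+\eps$.
\item Consequently, if $A$ has rank $n-1$ and either $A$ or its pseudoinverse has polylogarithmic
$K$, then systems in $A$ can be solved in $\otilde(n^2)$ time.
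\end{itemize}
The case $K=1$ is the classical criterion of Beurling and Deny. For the upper bound we show that
Lipschitz maps between finite Euclidean point sets, of any dimension, can be built from linear maps
and a constant number of layers of scalar Lipschitz functions, at a polylogarithmic cost in energy.
\end{abstract}

\section{Introduction}

A graph on $[n]$ with weights $w_{ik}\ge 0$ has a Laplacian $L$ with quadratic form
$x^\top Lx=\sum_{i<k}w_{ik}(x_i-x_k)^2$. Systems in $L$ can be solved in nearly linear time
\cite{ST04}, which makes Laplacians attractive preconditioners for other matrices. Traditionally the
preconditioner is assembled from extra information about the matrix, such as its decomposition into
finite elements \cite{BHV08,ACST09}.

\paragraph{Perturbed Laplacians:} Jambulapati, Shiragur and Sidford \cite{JSS18} showed that no
extra information is needed. If $L\preceq A\preceq\alpha L$ for \emph{some} Laplacian $L$, then a
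comparably good Laplacian can be found, and $Ax=b$ solved, in time $\otilde(\alpha^{O(1)}n^2)$. The
dependence on $\alpha$ was made quadratic in \cite{JLM23}, and a coarse approximation of an implicit
Laplacian can now be recovered in almost linear time \cite{JLT25}. All of these results begin with
the promise that a suitable graph exists. They do not say what this promise means as a property of
the quadratic form of $A$.

\paragraph{Contractions:} One consequence of the promise is easy to see. Applying a $1$-Lipschitz
function $\phi:\R\to\R$ to the entries of $x$ shortens every edge. Hence
$L\preceq A\preceq\alpha L$ implies
\begin{equation}\label{eq:markov}
\phi(x)^\top A\,\phi(x)\le K\,x^\top Ax\qquad\text{for all $x\in\R^n$ and all $1$-Lipschitz $\phi$}
\end{equation}
with $K=\alpha$. Condition \eqref{eq:markov} mentions no graph and is stable under spectral
perturbation. For $K=1$ it characterizes Laplacians, by a theorem of Beurling and Deny \cite{BD58}.

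\medskip
We ask whether it is the only obstruction: \emph{must a matrix that satisfies \eqref{eq:markov} with
a moderate $K$ be spectrally close to a Laplacian?} We show that the answer is yes up to
polylogarithmic factors, and no if one insists on a bound independent of $n$. For polynomially
conditioned matrices the best bound of the form $K^a\log^b n$ is $K^2\log^2 n$. In particular, a
matrix is within a polylogarithmic factor of a Laplacian if and only if it satisfies
\eqref{eq:markov} with polylogarithmic $K$.

The proof for $K=1$ reads off the sign of each entry of $A$, and gives no sign information when
$K>1$. We argue by duality instead. Closeness to a Laplacian is equivalent to the analogue of
\eqref{eq:markov} for \emph{vector-valued} $x$ and $\phi$, so the task is to express a Lipschitz map
of many variables through Lipschitz functions of one variable. Each layer of composition costs a
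factor $K$. Our main construction has two layers, the first of sines and cosines and the second of
absolute values.

\paragraph{Previous Work:} For $K=1$, scalar contractions are known to control contractions of
several variables \cite[Theorem I.4.12]{MR92}. Recent extensions of the Beurling--Deny criterion to
nonquadratic energies \cite{BH22,Puc25} are also exact statements. They compose an unbounded number
of elementary contractions, which is not affordable when $K>1$. On the algorithmic side, Avron,
Chen, Shklarski and Toledo \cite{ACST09} compute good diagonally dominant approximations of small
matrices, and \cite{JSS18,JLM23} compute nearly optimal Laplacian approximations of large ones.
Their guarantees are relative to the best approximation, whose quality is what we bound. We know of
no earlier work that bounds it in terms of \eqref{eq:markov}.

Several of our tools are borrowed. The duality is that of Linial, London and Rabinovich
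\cite{LLR95}, with the roles of the metric and the quadratic form exchanged. Smoothing by random
partitions follows Lee and Naor \cite{LN05}, and charging each scale to local volume growth follows
measured descent \cite{KLMN05}. Our partitions come from Smith's storm process \cite{Smi90,DK18}, a
continuous relative of exponential shift clustering \cite{MPX13}, and our averages use the tempered
exponential weights of Leung and Barron \cite{LB06}. The lower bounds use well-separated sets that
preserve low-degree polynomials, in the spirit of Khot and Naor \cite{KN06}. The multiscale lower
bound also uses a variational Rademacher--Menshov argument \cite{LL12}. Its main estimate is a
discrete analogue of Dorronsoro's theorem \cite{Dor85}, under square-summable perturbations like
those of \cite{FKP91}.

\paragraph{Paper Organization} Section~\ref{sec:prelim} fixes notation and
Section~\ref{sec:results} states the results. Section~\ref{sec:approx} derives the upper bounds and
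the solver from a theorem on vector contractions, which is proved in Section~\ref{sec:vector}.
Section~\ref{sec:lower} constructs the lower bounds, with supporting estimates in
Appendices~\ref{app:points} and~\ref{app:multi}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Basics}: Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\delta_i$ for the
standard basis vectors, and $G$ for a standard Gaussian scalar or vector. The notation $a\lesssim b$
means $a\le Cb$ for an absolute constant $C$. Random signs $\pm$ are independent and uniform.

\textbf{Matrices}: Let $\cA_n$ be the set of nonzero positive semidefinite (PSD) matrices
$A\in\R^{n\times n}$ with $A\one=0$. For $A\in\cA_n$ with eigenvalues
$0=\lambda_1\le\dots\le\lambda_n$, let $\kappa(A)=\lambda_n/\lambda_2\in[1,\infty]$. The projection
$\Pi=I-\frac1n\one\one^\top$ is a Laplacian.

\textbf{Energy}: When $A$ is clear we write $Q(x)=x^\top Ax$. A \emph{configuration} is a list
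$X=(X_1,\dots,X_n)$ of points in a Euclidean space. Its energy
$Q(X)=\sum_{i,k}A_{ik}\langle X_i,X_k\rangle$ is the sum of the energies of its coordinates. The
function $\sqrt Q$ is a seminorm and is invariant under rigid motions. We often use that
$\E\,Q(\sum_k\pm X^{(k)})=\sum_kQ(X^{(k)})$.

\subsection{Contractions}

A configuration $Y$ is a \emph{contraction} of $X$ if $|Y_i-Y_k|\le|X_i-X_k|$ for all $i,k$. For
$x,y\in\R^n$, linear interpolation shows that this holds exactly when $y=\phi(x)$ for a
$1$-Lipschitz $\phi$.

\begin{definition}
For $A\in\cA_n$, the \emph{contraction constant} $K(A)\in[1,\infty]$ is the least $K$ satisfying
\eqref{eq:markov}. The \emph{distance to Laplacians} $\dist(A)\in[1,\infty]$ is the least $\alpha$
such that $L\preceq A\preceq\alpha L$ for some Laplacian $L$.
\end{definition}

If $L\preceq A\preceq\alpha L$ and $Y$ is a contraction of $X$, then comparing the two
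configurations edge by edge gives $Q(Y)\le\alpha Q(X)$. Hence, whenever $\dist(A)$ is finite,
\begin{equation}\label{eq:easy}
Q(Y)\le\dist(A)\,Q(X)\qquad\text{for every contraction $Y$ of $X$.}
\end{equation}

\subsection{Laplacian Recovery}

Only our algorithmic corollary uses the next result. As in \cite{JSS18}, $\otilde$ hides factors
polylogarithmic in the dimension, the condition number and the inverse accuracy, and linearly
convergent iterations are treated as exact.

\begin{theorem}[{\cite[Section 4.1]{JSS18}; see also \cite[Theorems 3 and 7]{JLM23}}]
\label{thm:recovery}
Let $B\in\cA_n$ have $\kappa(B)<\infty$ and $\dist(B)\le\alpha$. With $\otilde(\alpha^{O(1)})$
matrix-vector products with $B$ and $\otilde(\alpha^{O(1)}n^2)$ further time one can find, with high
probability, a Laplacian $L$ such that $L\preceq B\preceq2\alpha L$.
\end{theorem}

\section{Overview of Results}\label{sec:results}

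Our main result says that the contraction constant determines the distance to Laplacians, up to a
fixed power and logarithmic factors.

\begin{theorem}[\textbf{Robust Beurling--Deny Theorem}]\label{thm:main}
Let $A\in\cA_n$, $K=K(A)$ and $\kappa=\kappa(A)$. Then
\[
K\le\dist(A)\lesssim\min\big\{K^2\log n\,\log(n\kappa),\;K^4\log^2n\big\}.
\]
\end{theorem}

We deduce it from the following comparison between scalar and vector contractions.

\begin{theorem}[\textbf{Vector Contractions}]\label{thm:vector}
Let $A\in\cA_n$ have $K=K(A)<\infty$. Let $X$ be a configuration in which any two nonzero distances
have ratio at most $\Delta\ge1$. Then every contraction $Y$ of $X$ satisfies
\[
Q(Y)\lesssim K^2\log n\,\log(n\Delta)\,Q(X).
\]
\end{theorem}

Theorem~\ref{thm:main} has a version for invertible matrices. It also replaces the promises behind
the perturbed Laplacian and Laplacian pseudoinverse solvers of \cite{JSS18} by an inequality about
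the quadratic form.

\begin{corollary}[\textbf{$M$-Matrix Approximation}]\label{cor:mmatrix}
Let $B\succ0$ satisfy \eqref{eq:markov} for all $1$-Lipschitz $\phi$ with $\phi(0)=0$. Then there is
a symmetric diagonally dominant $M$-matrix $M$ with $M\preceq B\preceq O(K^4\log^2n)\,M$.
\end{corollary}

\begin{corollary}[\textbf{Solver}]\label{cor:solver}
Suppose we are given $A\in\cA_n$, a finite bound on $\kappa(A)$, and a number
$K\ge\min\{K(A),K(A^\dagger)\}$. Then linear systems in $A$ can be solved with high probability in
time $\otilde(K^{O(1)}n^2)$.
\end{corollary}

Finally, we show that the losses in Theorem~\ref{thm:main} are necessary.

\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
Fix $\eps\in(0,1]$. Each of the following holds, for infinitely many $n$, for some $A\in\cA_n$ with
$\kappa(A)\le n^{O(1)}$.
\begin{enumerate}
\item[(a)] $K(A)\le1+\eps$ and $\dist(A)\gtrsim\eps\log n$.
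\item[(b)] $\dist(A)\gtrsim K(A)^2$ and $\dist(A)\ge n^{\Omega(1)}$.
\item[(c)] $K(A)\lesssim(\log\log n)^2$ and $\dist(A)\gtrsim\log^2n/\log\log n$.
\end{enumerate}
\end{theorem}

By (a), no function of $K(A)$ alone bounds $\dist(A)$. By (b), (c) and Theorem~\ref{thm:main}, the
bound $\dist(A)=O(K(A)^a\log^bn)$ holds for polynomially conditioned matrices if and only if
$a\ge2$ and $b\ge2$. We leave two finer questions open. For a fixed $K>1$ we only place the worst
distance between $\log n$ and $\log^2n$, and for unrestricted $\kappa$ we do not know whether $K^4$
can be replaced by $K^2$.

\section{Laplacian Approximations and Solvers}\label{sec:approx}

In this section we assume Theorem~\ref{thm:vector} and prove Theorem~\ref{thm:main} and its
corollaries.

\subsection{Duality}

We first show that \eqref{eq:easy} characterizes $\dist(A)$.

\begin{lemma}\label{lem:dual}
Let $\alpha\ge1$. If $Q(Y)\le\alpha Q(X)$ for every configuration $X$ and every contraction $Y$ of
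$X$, then $\dist(A)\le\alpha$.
\end{lemma}

\begin{proof}
The hypothesis also holds for $A+t\Pi$ with $t>0$, and the conclusion passes to the limit $t\to0$ by
compactness. So assume that $\ker A$ is spanned by $\one$.

Suppose that the compact convex set $\mathcal I=\{B:A/\alpha\preceq B\preceq A\}$ misses the closed
convex cone of Laplacians. Then there is a symmetric $Z$ with $Z\one=0$ such that $\tr(ZL)\ge0$ for
every Laplacian $L$ and $\tr(ZB)<0$ for every $B\in\mathcal I$. Split $A^{1/2}ZA^{1/2}=Z_+-Z_-$ into
its positive and negative parts. Let $X$ and $Y$ have Gram matrices
$(A^\dagger)^{1/2}Z_+(A^\dagger)^{1/2}$ and $(A^\dagger)^{1/2}Z_-(A^\dagger)^{1/2}$. The difference
of these matrices is $Z$, so testing $Z$ against single edges shows that $Y$ is a contraction
of $X$.

Let $P$ project onto the range of $Z_+$. The matrix $B=A^{1/2}(P+\alpha^{-1}(I-P))A^{1/2}$ lies in
$\mathcal I$. Therefore $0>\tr(ZB)=\tr Z_+-\alpha^{-1}\tr Z_-=Q(X)-Q(Y)/\alpha$, a contradiction.
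\end{proof}

\subsection{Reduction to Bounded Aspect Ratio}

Lemma~\ref{lem:dual} involves all configurations, while Theorem~\ref{thm:vector} needs a bound on
$\Delta$. We give two reductions, one for each term in the minimum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from \eqref{eq:easy}. For the upper bounds let $K<\infty$, and let $Y$ be a
contraction of a nonconstant $X$. By Lemma~\ref{lem:dual} it suffices to bound $Q(Y)$ in terms
of $Q(X)$.

\emph{The first bound.} Let $\kappa<\infty$ and scale so that $X$ has diameter $1$. Then
$Q(X)\ge\lambda_2/2$. Put $X_i'=(X_i,t\delta_i)$ with $t^2=1/(2n\kappa)$. We have
$Q(X')=Q(X)+t^2\tr A\le2Q(X)$, all distances in $X'$ lie in $[t,2]$, and $Y$ is a contraction of
$X'$. Now apply Theorem~\ref{thm:vector}.

\emph{The second bound.} We may assume that the points of $X$ and $Y$ lie in $\R^n$. The
\emph{gaps} of a vector $x\in\R^n$ are the differences between its consecutive distinct values. For
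$f:(0,\infty)\to\R$, let $x[f]_i$ be the sum of $f(g)$ over the gaps $g$ below $x_i$. If
$|f(g)|\le Cg$ for all $g$, then $x[f]/C$ is a contraction of $x$. We apply this operation to each
coordinate of a configuration. For $k\in\mathbb Z$ put $\theta_k=(2n^2)^k$ and
\[
\begin{aligned}
Y^{(k)}&=Y[f_k], & f_k(g)&=g\cdot1\{\theta_k\le g<\theta_{k+1}\},\\
X^{(k)}&=X[h_k], & h_k(g)&=\min(g,\theta_{k+2})\cdot1\{g\ge\theta_{k-1}\}.
\end{aligned}
\]
Sums below run over the finitely many $k$ with $Y^{(k)}\neq0$. Up to translation, $Y=\sum_kY^{(k)}$.
The bound follows from three claims.

(i) \emph{$Q(Y)\le18K\sum_kQ(Y^{(k)})$.} Fix a coordinate $y$ of $Y$, a parity of $k$, and two
indices in $[n]$. Consider the largest $k$ of this parity for which $y[f_k]$ differs at the two
indices, if there is one, and call the absolute difference $a$. Then $a\ge\theta_k$, while the
smaller $k$ of this parity contribute at most $n\theta_{k-1}\le a/2$ in total. So, summing over this
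parity only, $\frac13\sum_ky[f_k]$ is a contraction of $\sum_k\pm y[f_k]$ for every choice of signs.
Averaging over the signs gives $Q(\sum_ky[f_k])\le9K\sum_kQ(y[f_k])$. Combining the two parities
costs a factor $2$.

(ii) \emph{$Q(Y^{(k)})\lesssim K^2\log^2n\;Q(X^{(k)})$.} The nonzero distances in $X^{(k)}$ lie in
$[\theta_{k-1},n^{3/2}\theta_{k+2}]$. By Theorem~\ref{thm:vector} it is enough to show that
$Y^{(k)}/2$ is a contraction of $X^{(k)}$. Suppose $Y^{(k)}_i\ne Y^{(k)}_l$ and put
$t=\min(|X_i-X_l|,\theta_{k+2})$. Then
\[
\theta_k\le|Y^{(k)}_i-Y^{(k)}_l|\le\min\big(|Y_i-Y_l|,\,n^{3/2}\theta_{k+1}\big)\le t .
\]
Each coordinate $x$ of $X$ satisfies
$|x[h_k]_i-x[h_k]_l|\ge\min(|x_i-x_l|,\theta_{k+2})-n\theta_{k-1}$. Hence
$|X^{(k)}_i-X^{(k)}_l|\ge t-n^{3/2}\theta_{k-1}\ge t/2$.

(iii) \emph{$\sum_kQ(X^{(k)})\le25K\,Q(X)$.} We have $\sum_kh_k(g)\le5g$, and the left side equals
$\E\,Q(X[\sum_k\pm h_k])$.
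\end{proof}

\subsection{$M$-Matrices and Solvers}

\begin{proof}[Proof of Corollary~\ref{cor:mmatrix}]
The form $Q(x_0,x)=(x-x_0\one)^\top B(x-x_0\one)$ on $\R^{n+1}$ has contraction constant at most
$K$, because $t\mapsto\phi(x_0+t)-\phi(x_0)$ vanishes at $0$. Apply Theorem~\ref{thm:main} and
delete the row and column of $x_0$ from the resulting Laplacian.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solver}]
Let $\alpha=O(K^4\log^2n)$ be the bound of Theorem~\ref{thm:main}. We run one algorithm for each
case and keep the answer with the smaller residual. If $K(A)\le K$, then $\dist(A)\le\alpha$.
Theorem~\ref{thm:recovery} yields a Laplacian preconditioner, whose pseudoinverse we apply using
\cite{ST04}.

If $K(A^\dagger)\le K$, then $L\preceq A^\dagger\preceq\alpha L$ for a Laplacian $L$, and we use the
homotopy of \cite[Section 4.2]{JSS18}. It is shown there that $L_t=(L^\dagger+t\Pi)^\dagger$ is a
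Laplacian for $t>0$. The matrix $B_t=(A+t\Pi)^\dagger$ satisfies $L_t\preceq B_t\preceq\alpha L_t$.
A known Laplacian within a factor $2\alpha$ of $B_{2t}$ is within $4\alpha$ of $B_t$, so
preconditioned Richardson iteration applies $B_t$ in time $\otilde(\alpha n^2)$.
Theorem~\ref{thm:recovery} then yields a Laplacian within $2\alpha$ of $B_t$. We start at $t=\tr A$,
where $\Pi/(2t)$ is within a factor $2$ of $B_t$. After $O(\log(n\kappa))$ halvings we have
$t\le\lambda_2$, and $B_t$ is within a factor $2$ of $A^\dagger$.
\end{proof}

\section{Building Vector Contractions}\label{sec:vector}

In this section we prove Theorem~\ref{thm:vector}. We may assume that $X$ lies in $\R^m$ and that
its nonzero distances lie in $[1,\Delta]$. Put $\rho_j=2^{1-j}\Delta$, and let
$J\lesssim\log(n\Delta)$ be the least integer with $\rho_J\sqrt{32\log n}\le1/8$.

We will write $Y$, up to a small error, as the expectation of a sum of bump functions supported on
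nested random cells. Section~\ref{sub:layers} gives the two ways in which we use
\eqref{eq:markov}. Section~\ref{sub:cells} constructs the bumps, Section~\ref{sub:weights}
constructs their coefficients, and Section~\ref{sub:finish} combines them.

\subsection{The Two Layers}\label{sub:layers}

The first layer controls translation-invariant kernels.

\begin{lemma}\label{lem:stationary}
Let $\Psi:\R^m\to\R$ be a positive definite function with $2(\Psi(0)-\Psi(h))\le\sigma^2|h|^2$ for
all $h$. Then $\sum_{i,k}A_{ik}\Psi(X_i-X_k)\le2K\sigma^2Q(X)$.
\end{lemma}

\begin{proof}
By Bochner's theorem, $\Psi(h)=\int\cos\langle\omega,h\rangle\,d\mu(\omega)$ for a finite measure
$\mu$. Applying Fatou's lemma as $h\to0$ along each direction gives
$\int\omega\omega^\top d\mu\preceq\sigma^2I$. The sum in the statement equals
\[
\int\big(Q(\cos\langle\omega,X\rangle)+Q(\sin\langle\omega,X\rangle)\big)\,d\mu
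\le2K\int Q(\langle\omega,X\rangle)\,d\mu\le2K\sigma^2Q(X).\qedhere
\]
\end{proof}

The second layer attaches arbitrary coefficients to nested bumps.

\begin{lemma}\label{lem:forest}
Let $c$ range over the nodes of a finite rooted forest. Suppose that each node has a vector
$u_c\in\R^n_{\ge0}$, a coefficient $b_c$ in a common Euclidean space, and a scale $\rho_c>0$.
Suppose that distinct nodes have disjointly supported $u_c$ unless one is an ancestor of the other,
and that $\sum_c|b_c|^2/\rho_c^2\le M$ along every path from a root to a leaf. Then
\[
Q\Big(\sum_cu_cb_c\Big)\le2KM\sum_c\rho_c^2\,Q(u_c).
\]
\end{lemma}

\begin{proof}
First consider a set $\mathcal C$ of nodes whose $u_c$ have disjoint supports. For scalars
$a_c\ge0$, the vector $\sum_{\mathcal C}a_cu_c$ is the entrywise absolute value of
$\sum_{\mathcal C}\pm a_cu_c$. So its energy is at most $K\sum_{\mathcal C}a_c^2Q(u_c)$. Splitting
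each coordinate into positive and negative parts, we get for arbitrary vectors $a_c$
\begin{equation}\label{eq:disjoint}
Q\Big(\sum_{c\in\mathcal C}u_ca_c\Big)\le2K\sum_{c\in\mathcal C}|a_c|^2Q(u_c).
\end{equation}

Give each node a half-open interval $I_c\subseteq[0,M)$ of length $\ell_c=|b_c|^2/\rho_c^2$. It
starts at $0$ if $c$ is a root, and otherwise where the interval of the parent ends. For each $t$,
no node with $t\in I_c$ is an ancestor of another such node. We have
$\sum_cu_cb_c=\int_0^M\sum_{c:\,t\in I_c}u_cb_c/\ell_c\,dt$. By Cauchy--Schwarz and
\eqref{eq:disjoint}, the energy of this integral is at most
\[
M\int_0^M2K\sum_{c:\,t\in I_c}\frac{|b_c|^2}{\ell_c^2}Q(u_c)\,dt\le2KM\sum_c\rho_c^2Q(u_c).\qedhere
\]
\end{proof}

\subsection{Random Cells}\label{sub:cells}

For each level $j=0,\dots,J$ take an independent Poisson process of atoms $(z,s)\in\R^m\times\R$
with intensity $(2\pi\rho_j^2)^{-m/2}e^{-s}\,dz\,ds$. The \emph{score} of an atom at $x\in\R^m$ is
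$s-|x-z|^2/(2\rho_j^2)$, and the atom with the highest score is the \emph{winner} at $x$. Let
$z_j(x)$ be the location of the winner, and let $\Gamma_j(x)$ be the difference between the two
highest scores.

Almost surely, on each bounded set only finitely many atoms have a score above any given threshold.
Differences of scores are affine in $x$. Thus $\Gamma_j$ is continuous and locally piecewise affine,
and it vanishes wherever the winner changes. Define
\[
w_j(x)=\prod_{l=0}^j\frac{\min\big(1,\,2^l\,\Gamma_{j-l}(x)\big)}{\nu_l},
\qquad \nu_l=2^l\big(1-e^{-2^{-l}}\big).
\]
Since $\nu_l\ge1-2^{-l-1}$, we have $\prod_l\nu_l^{-1}\le4$.

A \emph{cell of level $j$} is a list $c$ consisting of one atom from each of the levels $0,\dots,j$.
We say that $x$ lies in $c$ if these atoms are the winners at $x$. The \emph{bump} of $c$ is
$u_c(x)=w_j(x)1\{x\text{ lies in }c\}$, which is a continuous function.

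\begin{lemma}\label{lem:cells}
For each fixed $x$, the locations $z_j(x)\sim N(x,\rho_j^2I)$ are independent, and each $w_j(x)$ has
mean $1$ and is independent of $(z_0(x),\dots,z_J(x))$. Moreover, for every $j$,
\[
\E\sum_{c\text{ of level }j}Q(u_c(X))\le128K\rho_j^{-2}Q(X).
\]
\end{lemma}

\begin{proof}
Fix $x$. At level $j$ the pairs (location, score) form a Poisson process whose intensity is the
product of $N(x,\rho_j^2I)$ and $e^{-t}dt$. So the locations $z,z'$ of the two best atoms are
independent samples from $N(x,\rho_j^2I)$, and they are independent of the scores. The values of
$e^{-\text{score}}$ form a Poisson process of unit rate on $(0,\infty)$, and the ratio of its first
two points is uniform on $[0,1]$. Hence $\Gamma_j(x)$ is exponential with mean $1$, and
$\E\min(1,2^l\Gamma_j(x))=\nu_l$. This proves the first assertion.

It also shows that $\nabla\Gamma_j(x)=(z-z')/\rho_j^2$ has law $N(0,2\rho_j^{-2}I)$ and is
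independent of $\Gamma_j(x)$. Let $\partial$ be the derivative in a fixed unit direction. Then
$\partial w_j(x)$ is a linear combination of the $\partial\Gamma_{j-l}(x)$. The $l$-th coefficient
depends only on $\Gamma_0(x),\dots,\Gamma_j(x)$ and lies between $0$ and
$4\cdot2^l\,1\{\Gamma_{j-l}(x)<2^{-l}\}$. The terms are therefore orthogonal, and
\[
\E\,(\partial w_j(x))^2\le\sum_{l\ge0}16\cdot4^l\cdot2^{-l}\cdot\frac2{4^l\rho_j^2}
=\frac{64}{\rho_j^2}.
\]

Let $U(x)\in\ell_2$ list the values at $x$ of all bumps of level $j$. Along a segment $U$ is
continuous and piecewise smooth, with $|\partial U|=|\partial w_j|$ almost everywhere. So
$\E|U(x)-U(x')|^2\le64|x-x'|^2/\rho_j^2$. The laws of the Poisson processes are invariant under
translations of $\R^m$, so $\E\langle U(x),U(x')\rangle=\Psi(x-x')$ for a positive definite $\Psi$.
Lemma~\ref{lem:stationary} gives the second assertion.
\end{proof}

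\subsection{Exponential Weights}\label{sub:weights}

The coefficients of the bumps will be differences of local averages of $Y$. For $\rho>0$ and
$z\in\R^m$, let $\pi_\rho(\cdot\mid z)$ be the probability distribution on $[n]$ that gives $k$ a
weight proportional to $\exp(-|z-X_k|^2/(4\rho^2))$. Define
\[
T_{i,\rho}(z)=\sum_k\pi_\rho(k\mid z)\frac{|X_k-X_i|^2}{\rho^2},
\qquad
V_i(\rho)=\sum_k\exp\Big(-\frac{|X_k-X_i|^2}{4\rho^2}\Big)\in[1,n].
\]
The next lemma says that these weights spread far from $X_i$ only at scales where the volume $V_i$
grows.

\begin{lemma}\label{lem:weights}
For all $i$ and $\rho$ we have $\E\exp\big(T_{i,\rho}(X_i+\rho G)/32\big)\le V_i(2\rho)/V_i(\rho)$.
\end{lemma}

\begin{proof}
Put $v_k=(X_k-X_i)/\rho$, $V=V_i(\rho)$ and $R=V_i(2\rho)/V\ge1$. Let $p_k=e^{-|v_k|^2/4}/V$, a
probability distribution, and let $\bar v=\sum_kp_kv_k$. By Jensen's inequality,
\[
R=\sum_kp_ke^{3|v_k|^2/16}\ge e^{3|\bar v|^2/16}.
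\]
At $z=X_i+\rho G$ the weight $\pi_\rho(k\mid z)$ is proportional to $p_ke^{\langle G,v_k\rangle/2}$.
Write $T=T_{i,\rho}(z)$ and $N=\sum_kp_ke^{\langle G,v_k\rangle/2+|v_k|^2/16}$, and note that
$\E N=R$. Two more uses of Jensen's inequality give
\[
e^{T/16}\le\frac{N}{\sum_kp_ke^{\langle G,v_k\rangle/2}}\le N\,e^{-\langle G,\bar v\rangle/2}.
\]
By Cauchy--Schwarz, $\E e^{T/32}\le R^{1/2}e^{|\bar v|^2/16}\le R^{5/6}\le R$.
\end{proof}

\subsection{Combining the Scales}\label{sub:finish}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Let $\Lambda$ be the supremum of $\sqrt{Q(Y)}$ over all contractions $Y$ of $X$. It is finite
because each such $Y$ has diameter at most $\Delta$. Fix a contraction $Y$ and define
\[
F_j(z)=\sum_k\pi_{\rho_j}(k\mid z)\,Y_k,\qquad Y^j_i=\E\,F_j(X_i+\rho_jG).
\]
Since $Y$ is a contraction of $X$,
\begin{equation}\label{eq:close}
|F_j(z)-Y_i|^2\le\rho_j^2\,T_{i,\rho_j}(z).
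\end{equation}
We bound the three terms of $Y=Y^0+(Y^J-Y^0)+(Y-Y^J)$.

\emph{The outer terms.} The range of $F_0$ has diameter at most $\Delta$. The laws
$N(X_i,\rho_0^2I)$ and $N(X_k,\rho_0^2I)$ have total variation distance at most
$|X_i-X_k|/(2\rho_0)$, and $\rho_0=2\Delta$. So $4Y^0$ is a contraction of $X$. By
\eqref{eq:close} and Lemma~\ref{lem:weights}, $|Y_i-Y^J_i|\le\rho_J\sqrt{32\log n}\le1/8$. The
vector $Y_i-Y_i^J$ depends only on the point $X_i$, and distinct points are at distance at least
$1$. So $4(Y-Y^J)$ is also a contraction of $X$. It follows that
\begin{equation}\label{eq:absorb}
\sqrt{Q(Y)}\le\Lambda/2+\sqrt{Q(Y^J-Y^0)}.
\end{equation}

\emph{The middle term.} The cells of levels $1,\dots,J$ that contain some $X_i$ form a finite forest
under extension of lists. For a cell $c$ of level $j$ whose atoms have locations $z_0,\dots,z_j$,
put $\rho_c=\rho_j$ and $b_c=F_j(z_j)-F_{j-1}(z_{j-1})$. By Lemma~\ref{lem:cells},
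\[
\E\sum_{c\text{ of level }j}u_c(X_i)\,b_c
=\E\Big[w_j(X_i)\big(F_j(z_j(X_i))-F_{j-1}(z_{j-1}(X_i))\big)\Big]=Y_i^j-Y_i^{j-1}.
\]
Thus $Y^J-Y^0=\E\sum_cu_c(X)b_c$.

Let $S_i=\sum_{j=0}^JT_{i,\rho_j}(z_j(X_i))$. Every path from a root to a leaf consists of the cells
containing some $X_i$. By \eqref{eq:close}, the sum of $|b_c|^2/\rho_c^2$ along it is at most
$10S_i$. So Lemma~\ref{lem:forest} applies with $M=10\max_iS_i$. The terms of $S_i$ are independent,
and the bounds of Lemma~\ref{lem:weights} telescope:
\[
\E\,e^{S_i/32}\le\prod_{j=0}^J\frac{V_i(2\rho_j)}{V_i(\rho_j)}
=\frac{V_i(2\rho_0)}{V_i(\rho_J)}\le n.
\]
Hence $\E M\le320\log(n^2)$. By convexity, Lemma~\ref{lem:forest}, Cauchy--Schwarz and
Lemma~\ref{lem:cells},
\[
Q(Y^J-Y^0)\le\Big(\E\sqrt{Q\big(\textstyle\sum_cu_c(X)b_c\big)}\Big)^2
\le2K\cdot\E M\cdot\E\sum_c\rho_c^2Q(u_c(X))\lesssim K^2J\log n\;Q(X).
\]
Taking the supremum over $Y$ in \eqref{eq:absorb} gives $\Lambda^2\lesssim K^2J\log n\;Q(X)$.
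\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. For each part we define a PSD quadratic form $Q$
that vanishes on constants, bound its contraction constant, and exhibit a configuration $X$ and a
contraction $Y$ with $Q(Y)\gg Q(X)$. Then \eqref{eq:easy} bounds the distance from below. Our forms
are minima of PSD quadratic forms over finitely many auxiliary variables, so they are again PSD
quadratic forms and the minima are attained.

In every example $\|A\|\le n^{O(1)}$, and both the squared diameter of $X$ and our bound on $Q(X)$
are $O(d)$, for a parameter $d$ defined below. Adding $\Pi/n$ to $A$ then makes $\kappa(A)$
polynomial. It does not increase $K(A)$ or decrease $Q(Y)$, and it adds only $O(d)$ to $Q(X)$. So we
may ignore the condition number.

\subsection{Separated Samples of Gaussian Space}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $\cP_D$ be the space of polynomials
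of degree at most $D$. We write $\|\cdot\|_\gamma$ and $\|\cdot\|_S$ for the $L^2$ norms under
$\gamma$ and under the uniform distribution on a finite set $S$. We write $W_2$ for the quadratic
Wasserstein distance. If $f_D$ is the orthogonal projection of $f$ onto $\cP_D$ in $L^2(\gamma)$,
then expansion in Hermite polynomials gives
\begin{equation}\label{eq:hermite}
\|\nabla f_D\|_\gamma^2+D\|f-f_D\|_\gamma^2\le\|\nabla f\|_\gamma^2,
\qquad \Var_\gamma(f)\le\|\nabla f\|_\gamma^2 .
\end{equation}
All three examples use the following sets, which are constructed in Appendix~\ref{app:points}.

\begin{lemma}\label{lem:points}
There is an integer $C_0$ such that for all large $D$ and $d=C_0D$ there are disjoint sets
$S,S',\Xi\subset\R^d$ with $|S|=|S'|=e^{\Theta(D)}$, $|S|\ge2\dim\cP_D$ and $|\Xi|=D^{O(1)}$, having
the following properties.
\begin{enumerate}
\item[(i)] The points of $S\cup S'\cup\Xi$ have norms at most $1.1\sqrt d$ and pairwise distances at
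least $1.3\sqrt d$.
\item[(ii)] For $p,p'\in\cP_D$, the law of $(p,p')$ on $S$ is within $W_2$ distance
$2^{-D-1}(\|p\|_\gamma+\|p'\|_\gamma)$ of its law under $\gamma$. The same holds for $S'$.
\item[(iii)] For every unit vector $\theta$ and uniform $\xi\in\Xi$, the law of
$\langle\theta,\xi\rangle$ is within $W_2$ distance $1/D$ of $N(0,1)$.
\end{enumerate}
\end{lemma}

We record two consequences. By (ii), if $\psi$ is $2$-Lipschitz and $p,p'\in\cP_D$, then
\begin{equation}\label{eq:transfer}
\|\psi(p)-p'\|_S\le\|\psi(p)-p'\|_\gamma+2^{1-D}(\|p\|_\gamma+\|p'\|_\gamma).
\end{equation}
Taking the trace of the projection onto the orthogonal complement of $\cP_D$ in $\R^S$ gives
\begin{equation}\label{eq:trace}
\sum_{s\in S}\min_{p\in\cP_D}\|\delta_s-p\|_S^2\ge1-\frac{\dim\cP_D}{|S|}\ge\frac12 .
\end{equation}

\subsection{A Single Scale}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
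Let $n=|S|$ and $\lambda=\eps D/6$. For $y\in\R^S$ define
\[
Q(y)=\min_{p\in\cP_D}\ \|\nabla p\|_\gamma^2+\lambda\|y-p\|_S^2 .
\]
Fix $y$, a minimizer $p$ and a $1$-Lipschitz $\phi$. After translations we may assume that $p$ has
Gaussian mean zero and that $\phi(0)=0$. Put $p'=(\phi(p))_D$. Then
$\|p'\|_\gamma^2\le\|p\|_\gamma^2\le Q(y)$. By \eqref{eq:transfer}, $\|\phi(y)-p'\|_S\le a+b+c$,
where
\[
a=\|y-p\|_S,\qquad b=\|\phi(p)-p'\|_\gamma,\qquad c=2^{2-D}\sqrt{Q(y)}.
\]
Using $(a+b+c)^2\le(1+\frac\eps2)a^2+\frac6\eps(b^2+c^2)$ and then \eqref{eq:hermite}, we obtain
\[
Q(\phi(y))\le\|\nabla p'\|_\gamma^2+Db^2+\big(1+\tfrac\eps2\big)\lambda a^2+Dc^2
\le\big(1+\tfrac\eps2+16D4^{-D}\big)Q(y).
\]
So $K(A)\le1+\eps$ for large $D$.

The configuration $X_s=s$ has $Q(X)\le d$, since its coordinates are linear functions. By
Lemma~\ref{lem:points}(i), $Y_s=\frac12\sqrt d\,\delta_s$ is a contraction of $X$. By
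\eqref{eq:trace}, $Q(Y)\ge\lambda d/8$. Hence $\dist(A)\ge\lambda/8\gtrsim\eps\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Give $S\cup S'$ the uniform distribution, and put $k=2^D=n^{\Omega(1)}$. Let $r(y)$ be the $L^2$
distance from $y$ to the affine functions. Let $w(y)$ be half the difference between the means of
$y$ on $S$ and on $S'$. Define
\[
Q(y)=\Var(y)+k\,r(y)^2+k^2w(y)^2 .
\]
Let $\ell$ be the best affine fit to $y$, and apply Lemma~\ref{lem:points}(ii) to its linear part.
This gives $|w(\phi(\ell))|\le|\nabla\ell|/(2k)$ for every $1$-Lipschitz $\phi$. It also gives
$|\nabla\ell|^2\le4\Var(\ell)\le4\Var(y)$. Hence $|w(\phi(y))|\le r(y)+\sqrt{\Var(y)}/k$. Since
$r(\phi(y))^2\le\Var(\phi(y))\le\Var(y)$, we obtain
\[
Q(\phi(y))\le(k+3)\Var(y)+2k^2r(y)^2\le2k\,Q(y).
\]
So $K(A)\le2k$. The configuration $X_s=s$ has $Q(X)\le1.21d+d/4\le2d$. The function equal to
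$\frac12\sqrt d$ on $S$ and to $-\frac12\sqrt d$ on $S'$ is a contraction of $X$ with energy at least
$k^2d/4$. Hence $\dist(A)\ge k^2/8$.
\end{proof}

\subsection{Many Scales}\label{sub:multi}

To gain a second logarithm we attach shrinking copies of $S$ to the nodes of a tree. Each level of
the tree will charge a general function as in part (a). A linear function, however, will pay for its
slope only once.

Let $J$ be a power of two within a factor $2$ of $D/\log D$, and put $r_j=4^{-j}$. The index set
consists of the words $\xi_1\cdots\xi_js$ with $0\le j<J$, $\xi_1,\dots,\xi_j\in\Xi$ and $s\in S$.
Its size is $n=e^{\Theta(D)}$. We regard $\xi_1,\dots,\xi_J$ as independent uniform elements of
$\Xi$. A vector $y\in\R^n$ is then a sequence of random vectors $y_j\in\R^S$, where $y_j$ is a
function of $\xi_1,\dots,\xi_j$.

The auxiliary variables are a \emph{value} $x_j\in\R$ and a \emph{slope} $g_j\in\R^d$ for each
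$0\le j\le J$, also functions of $\xi_1,\dots,\xi_j$. For $j<J$ they determine the errors
\[
e_j=\frac{x_{j+1}-x_j}{r_j}-\langle g_j,\xi_{j+1}\rangle,
\qquad
f_j(s)=\frac{y_j(s)-x_j}{r_j}-\langle g_j,s\rangle\quad(s\in S).
\]
Put $\|p\|_H^2=\|p\|_\gamma^2+\|\nabla p\|_\gamma^2$, and let $\mathcal D$ be the family of dyadic
intervals $[k2^l,(k+1)2^l]\subseteq[0,J]$ with integers $k,l\ge0$. Define
\[
q(f)=\min_{p\in\cP_D}\ \|p\|_H^2+D\|f-p\|_S^2,
\qquad
[g]^2=|g_0|^2+\sum_{[u,v]\in\mathcal D}|g_v-g_u|^2,
\]
and
\begin{equation}\label{eq:multi}
Q(y)=\min_{x,g}\ \E\Big[\,[g]^2+\sum_{j<J}\big(e_j^2+q(f_j)\big)\Big].
\end{equation}

To bound $K(A)$, fix $y$, a minimizer $(x,g)$ and a $1$-Lipschitz $\phi$. For $\phi(y)$ we use the
values $\phi(x_j)$ and the slopes $a_jg_j$, where $a_j\in[-1,1]$ is a local slope of $\phi$ still to
be chosen. Call the resulting errors $e_j'$ and $f_j'$. We allow $a_j$ to be measurable with respect
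to $\cF_j=\sigma(\xi_1,U_1,\dots,\xi_j,U_j)$, where the $U_j$ are additional independent uniform
variables. Each outcome of the $U_j$ gives a feasible point of \eqref{eq:multi}, so the expected cost
is still an upper bound on $Q(\phi(y))$.

Write $\phi_\tau(t)=\E\,\phi(t+\tau G)$ and $\varrho_j=r_j|g_j|$. We measure the quality of $a_j$ by
\[
\beta_j^2=\inf_{0<\tau\le2\varrho_j/D}\ \E_G\big(\phi_\tau'(x_j+1.01\,\varrho_jG)-a_j\big)^2,
\]
with $\beta_j=0$ if $g_j=0$. The next two lemmas are proved in Appendix~\ref{app:multi}.

\begin{lemma}\label{lem:local}
For every choice of $a_j$ and every $j<J$,
\[
\E[e_j'^2\mid\cF_j]+q(f_j')\lesssim\E[e_j^2\mid\cF_j]+q(f_j)+|g_j|^2(\beta_j^2+1/D).
\]
\end{lemma}

\begin{lemma}\label{lem:global}
The $a_j$ can be chosen so that
\[
\E\Big[\,[ag]^2+\sum_{j<J}|g_j|^2(\beta_j^2+1/D)\Big]
\lesssim\log^2D\cdot\E\Big[\,[g]^2+\sum_{j<J}e_j^2\Big].
\]
\end{lemma}

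\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
The two lemmas give $K(A)\lesssim\log^2D\lesssim(\log\log n)^2$. For a word
$i=\xi_1\cdots\xi_js$ put
\[
X_i=\sum_{k<j}r_k\xi_{k+1}+r_js,\qquad Y_i=\tfrac13\sqrt d\;r_j\,\delta_i .
\]
Each coordinate of $X$ is represented in \eqref{eq:multi} by a constant unit slope with no errors,
so $Q(X)\le d$.

No word is a prefix of another. Suppose that two words first differ in the letter with coefficient
$r_k$. By Lemma~\ref{lem:points}(i), their distance in $X$ is at least
$r_k\sqrt d\,(1.3-2\cdot1.1/3)>r_k\sqrt d/2$. Their distance in $Y$ is at most
$r_k\sqrt{2d}/3<r_k\sqrt d/2$. So $Y$ is a contraction of $X$.

Affine functions belong to $\cP_D$, so $q(f_j)\ge D\min_{p\in\cP_D}\|y_j/r_j-p\|_S^2$ for every
choice of $x$ and $g$. The coordinate of $Y$ indexed by $\xi_1\cdots\xi_js$ therefore has energy at
least $|\Xi|^{-j}\cdot\frac{dD}9\min_p\|\delta_s-p\|_S^2$. Summing over all words and using
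\eqref{eq:trace} gives $Q(Y)\ge JdD/18$. Hence $\dist(A)\ge JD/18\gtrsim\log^2n/\log\log n$.
\end{proof}

\subsection{The Absolute Value Does Not Suffice}

When $K=1$ it is enough to test \eqref{eq:markov} on $\phi(t)=|t|$. We close by noting that this
shortcut fails polynomially when $K>1$. Fix $1<s<3/2$, and let constants depend on $s$. Bourdaud and
Meyer \cite{BM91} proved that $\|\,|f|\,\|_{H^s(\R)}\lesssim\|f\|_{H^s(\R)}$. Let $Q(x)$ be the
minimum of $\|f\|_{H^s(\R)}^2$ over all $f$ for which $f(i/n)-x_i$ is independent of $i\in[n]$.

If $x$ does not change sign, then $Q(|x|)=Q(x)$. Otherwise the constant $f(i/n)-x_i$ has magnitude
at most $\|f\|_\infty\lesssim\|f\|_{H^s}$, and it can be removed by subtracting a multiple of a
fixed smooth bump. So $Q(|x|)\lesssim Q(x)$ in both cases.

On the other hand, $x_i=i/n$ has $Q(x)\lesssim1$, and $y_i=(-1)^i/(2n)$ is a contraction of $x$. For
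any $f$ representing $y$, the averages of $f'$ over consecutive intervals of length $1/n$ alternate
between $1$ and $-1$. So $\iint|f'(a)-f'(b)|^2|a-b|^{1-2s}\,da\,db\gtrsim n^{2s-2}$ for $n\ge3$, and
$\dist(A)\ge K(A)\gtrsim n^{2s-2}$.

\begin{thebibliography}{99}\small

\bibitem{ACST09} H.~Avron, D.~Chen, G.~Shklarski, and S.~Toledo. Combinatorial preconditioners for
scalar elliptic finite-element problems. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2009.

\bibitem{BD58} A.~Beurling and J.~Deny. Espaces de Dirichlet. I. Le cas \'el\'ementaire.
\emph{Acta Math.}, 99, 1958.

\bibitem{BHV08} E.~G. Boman, B.~Hendrickson, and S.~A. Vavasis. Solving elliptic finite element
systems in near-linear time with support preconditioners. \emph{SIAM J. Numer. Anal.}, 46, 2008.

\bibitem{BM91} G.~Bourdaud and Y.~Meyer. Fonctions qui op\`erent sur les espaces de Sobolev.
\emph{J. Funct. Anal.}, 97, 1991.

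\bibitem{BH22} G.~Brigati and I.~Hartarsky. The normal contraction property for non-bilinear
Dirichlet forms. arXiv:2205.02928, 2022.

\bibitem{DK18} C.~Dombry and Z.~Kabluchko. Random tessellations associated with max-stable random
fields. \emph{Bernoulli}, 24, 2018.

\bibitem{Dor85} J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math.
Soc.}, 95, 1985.

\bibitem{FKP91} R.~Fefferman, C.~Kenig, and J.~Pipher. The theory of weights and the Dirichlet
problem for elliptic equations. \emph{Ann. of Math.}, 134, 1991.

\bibitem{JLM23} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian. Structured
semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

\bibitem{JLT25} A.~Jambulapati, J.~Li, and K.~Tian. Radial isotropic position via an implicit
Newton's method. arXiv:2504.05687, 2025.

\bibitem{JSS18} A.~Jambulapati, K.~Shiragur, and A.~Sidford. Efficient structured matrix recovery
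and nearly-linear time algorithms for solving inverse symmetric $M$-matrices. arXiv:1812.06295, 2018.

\bibitem{KN06} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis.
\emph{Math. Ann.}, 334, 2006.

\bibitem{KLMN05} R.~Krauthgamer, J.~R. Lee, M.~Mendel, and A.~Naor. Measured descent: a new
embedding method for finite metrics. \emph{Geom. Funct. Anal.}, 15, 2005.

\bibitem{LN05} J.~R. Lee and A.~Naor. Extending Lipschitz functions via random metric partitions.
\emph{Invent. Math.}, 160, 2005.

\bibitem{LB06} G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions.
\emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem{LL12} A.~Lewko and M.~Lewko. Estimates for the square variation of partial sums of Fourier
series and their rearrangements. \emph{J. Funct. Anal.}, 262, 2012.

\bibitem{LLR95} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its
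algorithmic applications. \emph{Combinatorica}, 15, 1995.

\bibitem{MR92} Z.-M. Ma and M.~R\"ockner. \emph{Introduction to the Theory of (Non-Symmetric)
Dirichlet Forms}. Springer, 1992.

\bibitem{MPX13} G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random
shifts. In \emph{SPAA}, 2013.

\bibitem{Puc25} S.~Puchert. Nonlinear Beurling--Deny criteria. arXiv:2502.03691, 2025.

\bibitem{Smi90} R.~L. Smith. Max-stable processes and spatial extremes. Manuscript, 1990.

\bibitem{ST04} D.~A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning,
graph sparsification, and solving linear systems. In \emph{STOC}, 2004.

\bibitem{VC71} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative
frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

\end{thebibliography}

\appendix

\section{Construction of the Point Sets}\label{app:points}

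Here we prove Lemma~\ref{lem:points}. We first show that polynomially many samples capture all
two-dimensional projections of a distribution.

\begin{lemma}\label{lem:sample}
Let $\Phi$ be a random vector in $\R^R$ with $\E|\Phi|^4\le B$, where $B\ge1$, and let
$\eta\in(0,1)$. Let $\widehat\Phi$ have the empirical distribution of $N\ge(2RB/\eta)^C$ independent
samples, where $C\ge1$ is a suitable absolute constant. With probability at least $0.9$, every linear
map $T:\R^R\to\R^2$ satisfies $W_2(T\widehat\Phi,T\Phi)\le\eta\|T\|$.
\end{lemma}

\begin{proof}
Intersections of four halfspaces in $\R^R$ have VC dimension $O(R)$. By \cite{VC71}, with
probability at least $0.95$ the two distributions agree on all such sets up to an error
$\nu=O(\sqrt{R\log N/N})$. With probability at least $0.95$ the empirical fourth moment is at most
$20B$. Assume both events, and let $\|T\|\le1$.

Cover $[-M,M]^2$ by at most $(4M/\eta+1)^2$ disjoint half-open squares of side $\eta/2$. Couple
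$T\widehat\Phi$ and $T\Phi$ inside each square as far as their masses allow, and couple the rest
arbitrarily. The first part has cost at most $\eta^2/2$. The rest has mass
$\mu\le(4M/\eta+1)^2\nu+B/M^4$, and by Cauchy--Schwarz its cost is $O(\sqrt{\mu B})$. This is at most
$\eta^2/2$ when $M$ is a large multiple of $\sqrt B/\eta$ and $C$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:points}]
Draw all points independently from $\gamma$. For $S$ and $S'$, apply Lemma~\ref{lem:sample} with
$\eta=2^{-D-1}$ to the vector $\Phi$ of orthonormal Hermite polynomials of degree at most $D$. Here
$R=\binom{d+D}{D}\le(e(C_0+1))^D$. Gaussian hypercontractivity states that
$\E_\gamma p^4\le9^D\|p\|_\gamma^4$ for $p\in\cP_D$, so we may take $B=9^DR^2$. The sample size
$\lceil(2RB/\eta)^C\rceil$ is at least $\max(2R,2^D)$ and at most $\exp(O(D\log C_0))$. This
gives (ii).

For $\Xi$, apply Lemma~\ref{lem:sample} with $\Phi=G$ and $\eta=1/D$. This gives (iii). Finally,
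each single inequality in (i) fails with probability $e^{-\Omega(d)}=e^{-\Omega(C_0D)}$. So for
large $C_0$ and $D$, a union bound gives (i) with probability at least $0.9$. All four events hold
together with positive probability.
\end{proof}

\section{Estimates for the Multiscale Construction}\label{app:multi}

Here we prove the two lemmas of Section~\ref{sub:multi}, keeping the notation of that section.

\subsection{A Single Node}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The function $\sqrt q$ is a seminorm, and $q(f)\le D\|f\|_S^2$. If $\psi$ is $2$-Lipschitz with
$\psi(0)=0$ and $p\in\cP_D$, then \eqref{eq:hermite} and \eqref{eq:transfer}, applied with
$p'=(\psi(p))_D$, give
\begin{equation}\label{eq:qpsi}
q(\psi(p))\lesssim\|\psi(p)\|_H^2+\|p\|_\gamma^2/D .
\end{equation}

Condition on $\cF_j$ and drop the index $j$. If $g=0$, then $|e'|\le|e|$ and $f'=\psi(f)$ for a
$1$-Lipschitz $\psi$ with $\psi(0)=0$. Comparing $\psi(f)$ with $\psi(p)$, where $p$ attains $q(f)$,
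and using \eqref{eq:qpsi} gives $q(f')\lesssim q(f)$.

Now let $g\ne0$. Replace $\phi$ by $t\mapsto(\phi(x+\varrho t)-\phi(x))/\varrho$, and divide the
slope and all errors by $|g|$. With $\ell(s)=\langle g,s\rangle$, we may thus assume that $|g|=1$,
$\phi(0)=0$, and
\[
e'=\phi(\ell(\xi)+e)-a\ell(\xi),\qquad f'=\phi(\ell+f)-a\ell .
\]
Fix $0<\tau\le2/D$ and put
\[
\psi(t)=\phi_\tau(t)-\phi_\tau(0)-at,\qquad h=(\psi')^2\in[0,4],\qquad \beta^2=\E\,h(1.01G).
\]
It suffices to prove the lemma with this $\beta$. We have $|\phi(t)-at-\psi(t)|\le4/D$ for all $t$.
Applying the second inequality of \eqref{eq:hermite} to the odd extension of $\psi$ from each
half-line gives
\begin{equation}\label{eq:hardy}
\E\,\psi(G)^2\le\E\,h(G)\le1.01\beta^2 .
\end{equation}

\emph{The error $e'$.} We have $|e'|\le|e|+|\psi(\ell(\xi))|+4/D$. By
Lemma~\ref{lem:points}(iii) and \eqref{eq:hardy}, $\E\,\psi(\ell(\xi))^2\lesssim\beta^2+D^{-2}$.

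\emph{The error $f'$.} Let $p$ attain $q(f)$. On $S$ we have $|f'-\psi(\ell+p)-ap|\le|f-p|+4/D$. So
\eqref{eq:qpsi} gives
\[
q(f')\lesssim q(f)+1/D+\|\psi(\ell+p)\|_H^2 .
\]
By \eqref{eq:hardy}, $\|\psi(\ell+p)\|_\gamma^2\lesssim\beta^2+\|p\|_\gamma^2$. By the chain rule,
$\|\nabla(\psi(\ell+p))\|_\gamma^2\le2\E_\gamma h(\ell+p)+8\|\nabla p\|_\gamma^2$. It remains to
show that
\begin{equation}\label{eq:coarea}
\E_\gamma h(\ell+p)\lesssim\beta^2+\|p\|_H^2 .
\end{equation}

Let $\bar h(t)=\int_0^th$, and let $\partial$ be the derivative in direction $g$. Gaussian
integration by parts gives $\E_\gamma[h(\ell+p)(1+\partial p)]=\E_\gamma[\ell\,\bar h(\ell+p)]$.
Since $h|\partial p|\le h/2+2(\partial p)^2$, it follows that
\[
\E_\gamma h(\ell+p)\le2\E_\gamma\big|\ell\,\bar h(\ell+p)\big|+4\|\nabla p\|_\gamma^2 .
\]
As $|p|\le1+p^2$, we have $|\bar h(\ell+p)|\le\int_{|t|\le|\ell|+1}h(t)\,dt+4p^2$. For the first
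term,
\[
\E_\gamma\Big[|\ell|\int_{|t|\le|\ell|+1}h(t)\,dt\Big]
=\sqrt{2/\pi}\int h(t)\,e^{-(|t|-1)_+^2/2}\,dt\lesssim\beta^2 .
\]
For the second term, integration by parts gives
$\E_\gamma\ell^2p^2=\E_\gamma p^2+2\E_\gamma[\ell p\,\partial p]$. Hence
$\E_\gamma\ell^2p^2\le4\|p\|_H^2$, and so $\E_\gamma|\ell|p^2\lesssim\|p\|_H^2$. This proves
\eqref{eq:coarea}.
\end{proof}

\subsection{A Random Path}

If the slope were constant, the errors zero and the steps Gaussian, then suitably smoothed values of
$\phi'$ along the path would form a bounded martingale. We split the path into epochs on which this
is true after a change of measure.

We use two elementary facts. First, every integer interval in $[0,J]$ splits into $O(\log D)$
dyadic intervals, and intervals with disjoint interiors use different ones. By Cauchy--Schwarz, any
integer intervals $[u_k,v_k]\subseteq[0,J]$ with disjoint interiors satisfy
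\begin{equation}\label{eq:rm}
\max_j|g_j|^2+\sum_k|g_{v_k}-g_{u_k}|^2\lesssim\log D\cdot[g]^2 .
\end{equation}
Second, let $Z_k\in[0,4]$ be adapted to a filtration $(\mathcal G_k)$. Suppose that
$\E\sum_kZ_k\le m$ and that $\E[\sum_{l>k}Z_l\mid\mathcal G_k]\le m$ for all $k$. Expanding the
square gives
\begin{equation}\label{eq:second}
\E\Big(\sum_kZ_k\Big)^2\le(4+2m)m .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Write $\mathcal E=\E\big[[g]^2+\sum_je_j^2\big]$.

\emph{Step 1: Gaussian increments.} By Lemma~\ref{lem:points}(iii) we can use $U_{j+1}$ to construct
an $\cF_{j+1}$-measurable variable $G_{j+1}$ that is standard normal given $\cF_j$ and satisfies
$\E[(\langle g_j,\xi_{j+1}\rangle-|g_j|G_{j+1})^2\mid\cF_j]\le|g_j|^2/D^2$. Beyond time $J$, extend
the filtration by independent standard normals $G_{J+1},G_{J+2},\dots$. For $j<J$ define
$\tilde e_j$ and $\eps_{j+1}$ by
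\[
x_{j+1}=x_j+\varrho_jG_{j+1}+r_j\tilde e_j,\qquad
\eps_{j+1}=|\tilde e_j|+|g_j-g_{j-1}|\,|G_{j+1}|,
\]
where $g_{-1}=g_0$. Since $J\le D$, \eqref{eq:rm} gives $\E\sum_j\eps_j^2\lesssim\mathcal E$.

\emph{Step 2: Epochs.} Let $c>0$ be a small absolute constant. The first epoch starts at time $0$.
An epoch that starts at time $t$ has \emph{size} $\lambda=|g_t|$. The next epoch starts at the first
$j\in(t,J]$ with
\[
|g_j-g_t|^2+\sum_{k=t+1}^j\eps_k^2\ge c^2\lambda^2 ,
\]
if there is one. The epochs partition $\{0,\dots,J\}$, and their starts are stopping times. We bound
the size of the last epoch by $\max_j|g_j|$ and the other sizes by the stopping rule. Then
\eqref{eq:rm} gives
\begin{equation}\label{eq:sizes}
\E\sum_{\text{epochs}}\lambda^2\lesssim\log D\cdot\mathcal E .
\end{equation}
An epoch of size $0$ consists of a single time $t$, and there we put $a_t=0$.

\emph{Step 3: The choice of $a_j$.} Condition on $\cF_t$, and suppose that an epoch $I$ of size
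$\lambda>0$ starts at $t$. The variables defined in this step belong to this epoch only. Let
$\vartheta=4/\sqrt{15}$, and put $z_t=x_t$ and $\sigma_t=\vartheta\varrho_t$. For all $j\ge t$ define
\[
\sigma_{j+1}=\begin{cases}\vartheta\varrho_j/4&j\in I,\\ \sigma_j/4&j\notin I,\end{cases}
\qquad
s_j=\sqrt{\sigma_j^2-\sigma_{j+1}^2},
\qquad
\theta_j=\begin{cases}(x_j-z_j)/s_j&j\in I,\\ 0&j\notin I,\end{cases}
\]
and $z_{j+1}=z_j+s_j(G_{j+1}+\theta_j)$. The variables $\sigma_{j+1}$, $s_j$ and $\theta_j$ are
$\cF_j$-measurable. Put $M_j=\phi'_{\sigma_j}(z_j)\in[-1,1]$, and set $a_j=M_j$ for $j\in I$.

For $j\in I$ we have $|g_j-g_t|\le c\lambda$. Also $\sigma_j=\vartheta r_j|g_{j-1}|$ for
$t<j\in I$. So for small $c$ we have $\sigma_j/\varrho_j\in[1.03,1.04]$ on $I$, and
$\sigma_{j+1}\le\sigma_j/2$ for all $j\ge t$. We have $s_t=\varrho_t$, and for $t<j\in I$,
\[
s_j^2-\varrho_j^2=\tfrac{16}{15}r_j^2\big(|g_{j-1}|^2-|g_j|^2\big),
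\qquad\text{so}\qquad |s_j-\varrho_j|\lesssim r_j|g_j-g_{j-1}| .
\]
If $j$ and $j+1$ are in $I$, then $z_{j+1}=x_j+s_jG_{j+1}$. Hence
$|x_{j+1}-z_{j+1}|\lesssim r_j\eps_{j+1}$ and $|\theta_{j+1}|\lesssim\eps_{j+1}/\lambda$. As
$\theta_t=0$, the stopping rule gives $\sum_j\theta_j^2\le1$ when $c$ is small.

\emph{Step 4: The cost of one epoch.} We claim that
\begin{equation}\label{eq:epoch}
\E\Big[\sum_{j\in I}\beta_j^2+\sum_{[u,v]\in\mathcal D:\ u,v\in I}(a_v-a_u)^2\ \Big|\ \cF_t\Big]
\lesssim\log D .
\end{equation}
We remain conditioned on $\cF_t$. Let $\tE$ denote expectation under the measure with density
$\exp(-\sum_j\theta_jG_{j+1}-\frac12\sum_j\theta_j^2)$. Under this measure, $G_{j+1}+\theta_j$ is
standard normal given $\cF_j$. The reciprocal of the density has second moment under $\tE$ equal to
\[
\E\exp\Big(\sum_j\theta_jG_{j+1}+\tfrac12\sum_j\theta_j^2\Big)
\le\mathrm e\cdot\E\exp\Big(\sum_j\theta_jG_{j+1}-\tfrac12\sum_j\theta_j^2\Big)=\mathrm e .
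\]
So $\E Z\le(\mathrm e\,\tE Z^2)^{1/2}$ for every $Z\ge0$. It suffices to show that both sums in
\eqref{eq:epoch} have $L^2$ norm $O(\log D)$ under $\tE$.

Since $\sigma_j^2=\sigma_{j+1}^2+s_j^2$, the sequence $M_j$ is a martingale under $\tE$, bounded by
$1$. Apply \eqref{eq:second} with $m=1$ to its squared increments over the dyadic intervals of one
fixed length in $[t,J]$. Summing over the $O(\log D)$ lengths handles the second sum.

For the first sum, define
$W_\tau(z,\sigma)=\E_G\,\phi'_\tau(z+\sqrt{\sigma^2-\tau^2}\,G)^2$ for $0<\tau\le\sigma$. By Jensen's
inequality it is nonincreasing in $\tau$. Put $\tau_j=\sigma_j/D$ and
\[
Z_j=W_{\tau_j}(z_j,\sigma_j)-M_j^2
=\E_G\Big(\phi'_{\tau_j}\big(z_j+(\sigma_j^2-\tau_j^2)^{1/2}G\big)-M_j\Big)^2 .
\]
For $j\in I$ and large $D$ we have $\tau_j\le2\varrho_j/D$, $|x_j-z_j|\le s_j\le2\varrho_j$, and
$(\sigma_j^2-\tau_j^2)^{1/2}\in[1.02\varrho_j,1.04\varrho_j]$. So the density of
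$N(x_j,(1.01\varrho_j)^2)$ is at most an absolute constant times the density of
$N(z_j,\sigma_j^2-\tau_j^2)$. Therefore $\beta_j^2\lesssim Z_j$.

Fix $j\ge t$. For $k\ge j$, the number $\tau=\min(\tau_j,\sigma_{k+1})$ is $\cF_k$-measurable, and
\[
\tE\big[W_\tau(z_{k+1},\sigma_{k+1})\mid\cF_k\big]=W_\tau(z_k,\sigma_k)
\ge W_{\min(\tau_j,\sigma_k)}(z_k,\sigma_k).
\]
So $W_{\min(\tau_j,\sigma_k)}(z_k,\sigma_k)$ is a submartingale in $k$. Let
$m=\lceil\log_2D\rceil$. At $k=j+m$ we have $\sigma_k\le\tau_j$, and the submartingale equals
$M_{j+m}^2$. Thus $Z_j\le\tE[M_{j+m}^2-M_j^2\mid\cF_j]$. These bounds telescope to give
$\tE[\sum_{k\ge j}Z_k\mid\cF_j]\le m$ for all $j\ge t$. By \eqref{eq:second}, $\sum_jZ_j$ has $L^2$
norm $O(m)$ under $\tE$. This proves \eqref{eq:epoch}.

\emph{Step 5: Summing over epochs.} For $[u,v]\in\mathcal D$, let $\lambda$ be the size of the epoch
containing $u$. Since $|g_u|\le2\lambda$,
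\[
|a_vg_v-a_ug_u|^2\le2|g_v-g_u|^2+8\lambda^2(a_v-a_u)^2 .
\]
For each epoch and each length, at most one dyadic interval starts inside the epoch and ends outside
it. For such an interval we use $(a_v-a_u)^2\le4$. For the other intervals, and for the terms
$|g_j|^2\beta_j^2$, we use \eqref{eq:epoch}. Together with \eqref{eq:sizes} this gives
\[
\E\Big[\,[ag]^2+\sum_{j<J}|g_j|^2\beta_j^2\Big]
\lesssim\mathcal E+\log D\cdot\E\sum_{\text{epochs}}\lambda^2\lesssim\log^2D\cdot\mathcal E .
\]
Finally, $\sum_{j<J}|g_j|^2/D\le\max_j|g_j|^2$, which is bounded by \eqref{eq:rm}.
\end{proof}

\end{document}
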